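# Line Losses Limit the Storage Saved by Connecting Microgrids: A Cube-Root Law and Its Sharp Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ microgrids have independent Brownian net generation of volatility $\sigma$. Pooled through lossless lines, they can be sustained for a time $T$ by batteries of size of order $\sigma\sqrt{T/n}$. We determine how much of this saving survives when the batteries also pay for ohmic line losses. Let $d$ be the mean line conductance per microgrid. On every network with equal batteries, a causal policy that succeeds with probability at least $1/2$ needs capacity at least $\frac16\min\{\sigma\sqrt T,(\sigma^4T/d)^{1/3}\}$, however large $n$ is. When $1\ll(d^2T/\sigma^2)^{1/3}\ll n$, we find the sharp constant in front of the cube root, and the complete mesh attains it. For a given network, a fixed failure probability and a horizon above an explicit threshold, we determine the least root-mean-square capacity from the Laplacian spectrum, up to a factor independent of the network. The lower bounds for equal batteries allow any line ratings and any division of the losses. The matching policies assume unrated lines and equally divided losses.

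## I. Introduction

Batteries let an islanded microgrid absorb the fluctuations of renewable generation. Neighbouring microgrids fluctuate differently, so connecting them reduces the storage each one needs. Dey, Khatana, Mani and Salapaka [1] quantify this for two microgrids with Brownian net generation. Their policy always sends full power from the fuller battery to the emptier one. A large line then saves a factor of about $\sqrt2$ in capacity, and the same pooling calculation gives $\sqrt n$ for $n$ microgrids.

This calculation treats transport as free. A real line dissipates energy, and in an islanded system that energy comes out of the batteries. Keeping small batteries balanced takes large flows, which in turn drain them. Two questions follow:

(i) How far can any network and any policy reduce the battery capacity once losses are counted?

(ii) Which power sharing policy reaches this limit on a given network?

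The authors of [1] later derived storage–transport scaling laws for two nodes [2]. Economies of scale for a shared battery are studied in [3]. Kanoria, Montanari, Tse and Zhang [4] design linear-quadratic controllers for distributed storage on transitive networks. These control variances, and keeping all $n$ batteries within their limits by a union bound costs a factor that grows with $n$. Zocca and Zwart [5] express the heat loss of a network with batteries through effective resistances. Lifshits and Setterqvist [6] find the cheapest Markovian drift, in mean square, that confines one Brownian motion to an interval. To our knowledge, the capacity needed when a network must supply its own losses has not been determined. Our contributions are as follows.

1. We prove a lower bound on capacity for every network and causal policy (Theorem 1). It shows that the pooling gain saturates, and that capacity grows at least like $T^{1/3}$ regardless of $n$.

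2. For long horizons and sufficiently many microgrids, we find the exact leading constant for the best network of a given total conductance (Theorem 2).

3. With unrated lines and equally divided losses, we give a policy that matches Theorem 1 up to a factor depending only on the failure probability (Theorem 3). This holds on every network once the horizon exceeds a spectral threshold. Capacity is measured in root mean square, and equal batteries suffice on vertex-transitive networks.

Several ingredients come from earlier work. Theorem 1 adapts the linear-quadratic calculation of [4], and Theorem 2 uses confined diffusions of the kind in [6]. Balancing along a hierarchy appears in [7], [8]. Shrinking the steps of a martingale near the ends of an interval is familiar from rounding algorithms [9]. Random forests are used to coarsen graphs in [11].

Sections II and III give the model. Section IV states the lower bounds, Section V the policy, and Section VI some examples. Section VII concludes, and the appendices contain the proofs.

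## II. System Description

There are $n\ge2$ microgrids joined by a connected network. Microgrid $i$ has a battery of capacity $C_i$, which is $NB_{max}$ in the notation of [1]. Its cumulative net generation is $\sigma W_i(t)$, where the $W_i$ are independent standard Wiener processes.

Line $e$ has loss coefficient $r_e>0$. When it carries power $F_e$, it dissipates $r_eF_e^2$. Let $u_i$ be the net outflow from microgrid $i$, so that $\sum_iu_i=0$. The loss rate and the cumulative loss are
$$p(t)=\sum_er_eF_e(t)^2,\qquad \mathcal E(t)=\int_0^tp(s)\,ds .$$
The stored energies satisfy
$$X_i(t)=X_i(0)+\sigma W_i(t)-\int_0^tu_i(s)\,ds-\ell_i(t),\tag{1}$$
where $\ell_i$ is the part of $\mathcal E$ paid by microgrid $i$.

Unless stated otherwise we use *equal sharing*, $\ell_i=\mathcal E/n$, which is the distributed slack convention. Under *arbitrary sharing*, the operator may choose any continuous, adapted, nondecreasing $\ell_i$ that start at zero and sum to $\mathcal E$. This includes charging each line's loss to its two ends.

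Let $L$ be the Laplacian with conductances $1/r_e$, let $L^+$ be its pseudoinverse, and let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ be its eigenvalues. By Thomson's principle,
$$p\ge u^\top L^+u,\tag{2}$$
with equality for the electrical flow. Define
$$d=\frac{\operatorname{tr}L}{n},\qquad \kappa=\frac1n\sum_{j\ge2}\lambda_j^{-1/2}.$$
Thus $d$ is the average, over microgrids, of the total conductance of the incident lines.

## III. Problem Formulation

The planner chooses the capacities and deterministic initial charges. The operator chooses the flows by a *causal* policy, which may use the past of $W$ and an independent random seed. We require $\mathcal E(T)<\infty$ almost surely and, as in [1],
$$\mathbb P\big[\,0<X_i(t)<C_i\text{ for all }i\text{ and all }t\le T\,\big]\ge1-\delta.\tag{3}$$
Throughout, $0<\delta\le1/2$.

Let $C^{\rm eq}$ be the infimum of the common capacities for which (3) can be met. Let $C^{\rm rms}\le C^{\rm eq}$ be the infimum of $(\frac1n\sum_iC_i^2)^{1/2}$ when the capacities may differ. We impose no line ratings. Adding ratings can only increase these quantities, so all our lower bounds remain valid with them.

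## IV. Limits on the Battery Capacity

### A. A bound for every network

**Theorem 1.** *Suppose a causal policy satisfies (3) with capacities of root mean square $C$. Assume either equal sharing, or equal capacities and arbitrary sharing. Then*
$$10\,C^2\ \ge\ \frac{\sigma^2T}{n}\sum_{j=1}^n\Big(1+\frac{\lambda_jT}{C}\Big)^{-1/2}.\tag{4}$$
*In particular, $C\ge\frac16\min\{\sigma\sqrt T,(\sigma^4T/d)^{1/3}\}$.*

The proof is in Appendix A.

The term $j=1$ in (4) gives the pooled requirement of order $\sigma\sqrt{T/n}$. The other terms come from losses. Holding a battery within a range $C$ takes power of order $\sigma^2/C$. Over the horizon this dissipates about $\sigma^4T/(dC^2)$, which must not exceed $C$.

### B. The sharp constant

Let $e(\theta)$ be the lowest Dirichlet eigenvalue of the Airy operator $-\partial_x^2+\theta x$ on $(0,1)$. Define
$$J(m)=\sup_{\theta\in\mathbb R}\,[e(\theta)-\theta m],\qquad \mathcal I=\int_0^1\frac{dm}{J(m)},\qquad \Gamma=\mathcal I^{-1/3}.$$
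In normalized units, $J(m)$ is the loss rate needed to confine a battery whose mean state of charge is $m$. The integral $\mathcal I$ is then the time the system takes to run down. A rough quadrature, not used in the proofs, gives $\Gamma\approx2.9$.

**Theorem 2.** *Fix $\delta$, put $\rho=(d^2T/\sigma^2)^{1/3}$, and let $\rho\to\infty$ and $n/\rho\to\infty$. Uniformly over networks of $n$ microgrids with $\operatorname{tr}L\le nd$, and even under arbitrary sharing,*
$$C^{\rm eq}\ge(\Gamma-o(1))\,(\sigma^4T/d)^{1/3}.$$
*The complete mesh with unrated lines of conductance $d/(n-1)$ and equal sharing has $C^{\rm eq}=(\Gamma+o(1))(\sigma^4T/d)^{1/3}$.*

The proof is in Appendix B.

## V. Battery Sizing and Power Sharing Policy for a Given Network

### A. Power transfer policy determination

A *hierarchy* is a binary tree of sets of microgrids. Its root is the whole set, its leaves are the singletons, and each internal node $Q$ is partitioned by its two children.

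For each internal node $Q$, let $h_Q$ be a unit vector that is supported on $Q$, constant on each child, and has sum zero. These vectors form an orthonormal basis of $\mathbf 1^\perp$. For a node $A\subsetneq Q$, write $h_Q(A)$ for the value of $h_Q$ on $A$.

Give the internal nodes rates $\gamma_Q>0$. Call the rates *ordered* if $\gamma_{Q'}\le\gamma_Q$ whenever $Q'\supset Q$. Define
$$\xi_Q=\frac{\langle h_Q,X-X(0)\rangle}{\sigma},\qquad \beta_A^2=\sum_{Q\supsetneq A}\frac{h_Q(A)^2}{\gamma_Q},\qquad z_A=\frac1{8\beta_A}\sum_{Q\supsetneq A}h_Q(A)\,\xi_Q,$$
with $z=0$ at the root. The policy uses the electrical flow with outflows
$$u=\sigma\sum_Qv_Qh_Q,\qquad v_Q=\frac{10\,\xi_Q}{w_Q^2-\xi_Q^2},\qquad w_Q=\frac{1-z_Q^2}{\sqrt{\gamma_Q}}.\tag{5}$$
Each group keeps the imbalance between its two parts inside a band. The band narrows when the group as a whole approaches its own limit.

**Lemma 1.** *For ordered rates and equal sharing, the closed loop (5) has a strong solution for all time. Almost surely, for all $i$ and $t$, the change $X_i(t)-X_i(0)$ differs from its average over the microgrids by less than $8\sigma\beta_{\{i\}}$. Moreover,*
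$$\mathbb E\,\mathcal E(T)\le400\,\sigma^2T\sum_Q\gamma_Q\,h_Q^\top L^+h_Q .$$

The proof is in Appendix C. The margin holds for all microgrids at all times, so no union bound is needed.

**Lemma 2.** *Every network has a hierarchy with ordered rates such that*
$$\sum_Q\big(\gamma_Q^{-1}+\gamma_Q\,h_Q^\top L^+h_Q\big)\le64\,n\kappa .$$

The proof is in Appendix D.

### B. Battery capacity determination

Let $\lambda_*$ be the largest eigenvalue for which $\frac1n\sum_{\lambda_j\ge\lambda_*}\lambda_j^{-1/2}\ge\kappa/2$. A network is *vertex-transitive* if its conductance-preserving automorphisms can map any microgrid to any other.

**Theorem 3.** *Assume unrated lines and equal sharing, and put $C_0=(\sigma^4\kappa^2T)^{1/3}$.*

*(a) Every network satisfies*
$$C^{\rm rms}\le\sigma\sqrt{8T\ln(4/\delta)/n}+1800\,\delta^{-1/3}C_0 .$$
*On a vertex-transitive network, the same bound holds for $C^{\rm eq}$.*

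*(b) If $T\ge\sigma^2\kappa\lambda_*^{-3/2}$, then $C^{\rm rms}\ge\frac1{10}\max\{\sigma\sqrt{T/n},\,C_0\}$.*

The proof is in Appendix E.

Some condition on the horizon is necessary in (b). If all conductances tend to zero, then $C_0\to\infty$, while the operator can always leave the lines unused.

## VI. Examples

Here $\delta<1/2$ is fixed, every line has loss coefficient $r$, and losses are shared equally.

**Two microgrids.** With line rating $\overline P$, the policy of [1] has $|F|=\overline P$ at almost every time, so it loses $r\overline P^2T$. If $2C\le r\overline P^2T$, success forces $W_1(T)+W_2(T)>0$, an event of probability $1/2$. For a fixed rating, that policy therefore needs capacity linear in $T$. On an unrated line, policy (5) needs only $O(\sigma\sqrt T+(r\sigma^4T)^{1/3})$.

**Toroidal grids of fixed dimension $D\ge2$.** For side length $m$, the eigenvalues are $\frac4r\sum_{s=1}^D\sin^2(\pi k_s/m)$. Hence $\kappa\asymp\sqrt r$ and $\lambda_*\asymp1/r$. For every size and every $T$ above a constant multiple of $\sigma^2r^2$,
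$$C^{\rm eq}\asymp\sigma\sqrt{T/n}+(r\sigma^4T)^{1/3}.$$
Beyond about $(T/(\sigma^2r^2))^{1/3}$ microgrids, adding more saves at most a constant factor.

**Rings.** Here $\kappa\asymp\sqrt r\ln n$ and $\lambda_*\asymp1/(rn)$. For $T$ above a constant multiple of $\sigma^2r^2n^{3/2}\ln n$,
$$C^{\rm eq}\asymp\sigma\sqrt{T/n}+(r\sigma^4T\ln^2n)^{1/3}.$$
The second term dominates until $T$ is of order $\sigma^2r^2n^3\ln^4n$.

## VII. Conclusion

Ohmic losses put a floor under the storage of connected Brownian microgrids. For long horizons and many microgrids, the floor is $(\Gamma-o(1))(\sigma^4T/d)^{1/3}$, and the complete mesh reaches it. On a given network with a long enough horizon, the spectral average $\kappa$ determines the root-mean-square capacity up to constants. We have not proved matching upper bounds for rated lines, for losses charged to the ends of each line, or for equal batteries on networks that are not vertex-transitive.

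## Appendix A: Proof of Theorem 1

Put $x=X-X(0)$. Let $\tau$ be the minimum of $T$ and the first time a battery reaches a limit. Then $\mathbb E\tau\ge T/2$, and $|x|^2\le nC^2$ up to time $\tau$. Summing (1) over $i$ and applying optional stopping gives $\mathbb E\,\mathcal E(\tau)\le nC$.

Let $A=(I+(T/C)L)^{-1/2}$. Itô's formula for $\frac12x^\top Ax$ gives
$$\frac{\sigma^2}{2}\operatorname{tr}A\;\mathbb E\tau=\mathbb E\,\tfrac12x(\tau)^\top Ax(\tau)+\mathbb E\int_0^\tau\langle Ax,u\rangle\,dt+\mathbb E\int_0^\tau\langle Ax,d\ell\rangle.\tag{6}$$
We bound the three terms on the right.

The first is at most $nC^2/2$, because $A\preceq I$.

For the second, (2) and $ALA\preceq(C/T)I$ give $\langle Ax,u\rangle\le\sqrt{nC^3p/T}$. By Cauchy–Schwarz, the term is at most $\sqrt{nC^3\,\mathbb E\,\mathcal E(\tau)}\le nC^2$.

For the third, we claim that $\langle Ax,d\ell\rangle\le C\,d\mathcal E$. Under equal sharing this follows from $A\mathbf 1=\mathbf 1$ and $|\frac1n\sum_ix_i|\le C$. With equal capacities it follows from $\|Ax\|_\infty\le C$, since
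$$A=\pi^{-1/2}\int_0^\infty s^{-1/2}e^{-s}\,e^{-s(T/C)L}\,ds$$
is a stochastic matrix. So the third term is at most $nC^2$.

Thus $\sigma^2T\operatorname{tr}A\le10\,nC^2$, which is (4).

Jensen's inequality now gives $10C^2\ge\sigma^2T(1+dT/C)^{-1/2}$. If $C\le dT$, this implies $C^3\ge\sigma^4T/(200d)$. Otherwise it implies $C^2\ge\sigma^2T/15$. ∎

## Appendix B: Proof of Theorem 2

Fix $c>0$ and take $C=c(\sigma^4T/d)^{1/3}$. Measure energy in units of $C$, time in units of $C^2/\sigma^2$, and conductance in units of $d$. The batteries become $[0,1]$, we have $\operatorname{tr}L\le n$, and
$$dX=dW-u\,dt-\varepsilon\,d\ell,\qquad \sum_id\ell_i=p\,dt,\qquad \varepsilon=\frac1{c\rho}.$$
The horizon is $H=c^{-3}/\varepsilon$. By hypothesis, $\varepsilon\to0$ and $n\varepsilon\to\infty$.

A bar denotes an average over microgrids. Put $\Lambda(t)=\frac\varepsilon n\int_0^tp$. Then
$$\bar X(t)=\bar X(0)+\bar W(t)-\Lambda(t),\qquad \sup_{t\le H}|\bar W(t)|\to0\ \text{ in probability}.\tag{7}$$

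### 1) Lower bound

Suppose $c^{-3}>\mathcal I$. We show that the probability of success tends to zero. Choose $\eta>0$ with $c^{-3}(1-2\eta)>\mathcal I+\eta$.

Let $\tilde e(\theta)$ and $\psi_\theta>0$ be the lowest Dirichlet eigenvalue and eigenfunction of $-\partial_x^2+\theta x$ on the larger interval $(-s,1+s)$. By monotone convergence and continuity in $s$, there are a finite set $\Theta\ni0$ and an $s\in(0,1]$ such that
$$j(m):=\max_{\theta\in\Theta}[\tilde e(\theta)-\theta m]\quad\text{satisfies}\quad\int_0^1\frac{dm}{j(m)}\le\mathcal I+\eta .$$
The function $j$ is Lipschitz, and $j\ge\pi^2/9>1$. Each $\Psi=-2\ln\psi_\theta$ is smooth on $[0,1]$ and satisfies
$$\tfrac12\Psi''-\tfrac14(\Psi')^2=\tilde e(\theta)-\theta x.\tag{8}$$
Let $B$ bound $j,|\theta|,|\Psi|,|\Psi'|,|\Psi''|$ on $[0,1]$ for all $\theta\in\Theta$. Put $S=8B/\eta$ and $M=4B^2/\eta$.

*One time window.* Start from any state with mean $m$. Let $\tau$ be the minimum of $S$, the failure time, and the time at which $\frac1n\int p$ reaches $MS$. Put $Z=\frac1n\int_0^Sp$ if $\tau=S$, and $Z=MS$ otherwise. We claim that for small $\varepsilon$ and large $n$, every network and policy satisfies
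$$\mathbb EZ\ge S\,(j(m)-\eta).\tag{9}$$

If $\mathbb P[\tau<S]\ge\eta/(4B)$, then $\mathbb EZ\ge BS$ and (9) holds. So assume otherwise.

For each permutation $\pi$ of the microgrids, run a copy of the system with its network, initial state and policy relabelled by $\pi$. Drive all copies by the same $W$, and freeze each at its own stopping time. Let $y,\hat u,\hat p,\hat\ell$ be the averages over copies of the state, outflow, loss rate and loss shares. Let $a(t)$ be the fraction of copies still running. Then $y\in[0,1]^n$ and
$$dy=a\,dW-\hat u\,dt-\varepsilon\,d\hat\ell,\qquad \mathbb E[1-a(t)]\le\frac\eta{4B},\qquad |\mathbb E\bar y(t)-m|\le\varepsilon MS .$$

By (2), each copy satisfies $\langle f,u^\pi\rangle\le\frac14f^\top L^\pi f+p^\pi$ for every vector $f$. The average of the relabelled Laplacians $L^\pi$ is at most $\frac n{n-1}I$. Hence
$$\langle f,\hat u\rangle\le\frac{n}{4(n-1)}|f|^2+\hat p .$$
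Choose $\theta$ attaining $j(m)$, and apply Itô's formula to $\frac1n\sum_i\Psi(y_i)$. Using (8), the last inequality with $f_i=\Psi'(y_i)$, and $\frac12a^2\Psi''\ge\frac12\Psi''-B(1-a)$, we obtain
$$2B\ge S\Big[j(m)-B\varepsilon MS-\frac\eta4-\frac{B^2}{4(n-1)}\Big]-(1+\varepsilon B)\,\mathbb EZ .$$
Since $2B/S=\eta/4$, this proves (9).

*Adding the windows.* Divide the horizon into $K=\lfloor H/S\rfloor$ windows. Let $m_k$ be the mean charge at the start of window $k$, and let $Z_k$ be its truncated loss as defined above. Put $Y_k=Z_k/j(m_k)$, or $Y_k=S$ if failure occurred earlier.

The $Y_k$ lie in $[0,MS]$. By (9), each has conditional expectation at least $S(1-\eta)$ given the past. Azuma's inequality gives
$$\varepsilon\sum_kY_k\ge c^{-3}(1-2\eta)\tag{10}$$
with probability tending to one.

On success, $\varepsilon Z_k$ is at most the increase of $\Lambda$ during window $k$, and at most $\varepsilon MS=o(1)$. Let $\Lambda_k$ be the value of $\Lambda$ at the start of that window. The intervals with upper endpoint $\bar X(0)-\Lambda_k$ and length $\varepsilon Z_k$ have disjoint interiors. By (7), outside an event of vanishing probability, the $k$th interval lies within $o(1)$ of $m_k\in[0,1]$ for every $k$. Therefore
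$$\varepsilon\sum_kY_k\le\int_0^1\frac{dm}{j(m)}+o(1)\le\mathcal I+\eta+o(1).$$
This is incompatible with (10), so the probability of success tends to zero.

### 2) Upper bound

Suppose $c^{-3}<\mathcal I$. We show that capacity $1+2\eta$ suffices on the mesh for every sufficiently small $\eta>0$.

Let $\psi$ be the normalized ground state of $-\partial_x^2+\theta x$ on $(0,1)$. Its mean $m=\int x\psi^2$ is continuous in $\theta$, and tends to $0$ and $1$ as $\theta\to+\infty$ and $-\infty$. So every $m\in(0,1)$ occurs. By the variational principle, $\int(\psi')^2=J(m)$. In particular, the convex function $J$ is finite and hence continuous on $(0,1)$.

The diffusion $dY=dW+(\psi'/\psi)(Y)\,dt$ never reaches the endpoints and has invariant density $\psi^2$. In stationarity its drift has mean zero and mean square $J(m)$.

Choose levels $1-\eta=m_1>\dots>m_K=\eta$ and put $J_l=J(m_l)$. Add a level $m_0=1-\eta/2$, using the sine ground state on $(1-\eta,1)$, for which $J_0=\pi^2/\eta^2$. Define
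$$P_l=\max(J_{l-1},J_l)+\eta,\qquad H_l=\frac{m_{l-1}-m_l}{\varepsilon P_l}\qquad(1\le l\le K).$$
For small $\eta$ and a fine partition, $\sum_lH_l\ge H$.

For each microgrid $i$ and level $l$, the operator simulates the stationary diffusion $Y_i^l$ driven by $W_i$, with independent initial values. Stage $l$ lasts for time $H_l$. During it, put $Y_i=\alpha Y_i^{l-1}+(1-\alpha)Y_i^l$, where $\alpha$ decreases linearly from one to zero.

Then $Y_i\in(0,1)$ and $dY_i=dW_i+b_i\,dt$. Here $b_i$ is a convex combination of the two drifts plus a term of size $O(\varepsilon)$. So $\mathbb Eb_i^2\le P_l$ for small $\varepsilon$.

Use the outflows $u_i=\bar b-b_i$. Their electrical flow has loss at most $\sum_ib_i^2$. Add a circulation around a triangle to make the loss exactly
$$p=\sum_ib_i^2+n(P_l-\mathbb Eb_1^2).$$
With $m(t)=\mathbb EY_i(t)$, this gives $\mathbb E\Lambda(t)=m_0-m(t)$. Starting every battery at $m_0$, we find
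$$X_i(t)-Y_i(t)=[m_0-Y_i(0)]+[\bar Y(0)-\bar Y(t)-\Lambda(t)]+\bar W(t).\tag{11}$$
The first bracket is at most $\eta/2$ in absolute value. The second tends to zero uniformly in $t$, in probability, for two reasons.

- On a unit time interval, $\mathbb E\sup|\bar Y^l-m_l|^2=O(1/n)$. Indeed, the centred initial value, the noise and the drift are each averages of $n$ independent centred terms. A union bound over $O(1/\varepsilon)$ intervals applies because $n\varepsilon\to\infty$.
- Apart from a deterministic term, $\Lambda$ is the average of the independent increasing processes $\varepsilon\int_0^tb_i^2$. They are uniformly integrable, since only finitely many stationary drift laws occur. The weak law of large numbers and monotonicity give $\sup_t|\Lambda-\mathbb E\Lambda|\to0$.

By (7) and (11), all $X_i$ stay in $(-\eta,1+\eta)$ with probability tending to one. Shifting the initial charges by $\eta$ completes the proof. ∎

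## Appendix C: Proof of Lemma 1

The processes $B_Q=\langle h_Q,W\rangle$ are independent standard Wiener processes. Equal sharing is orthogonal to every $h_Q$, so $d\xi_Q=dB_Q-v_Q\,dt$. The width $w_Q$ depends only on the strict ancestors of $Q$.

We prove by induction from the root that $|z_Q|<1$ and $|\xi_Q|<w_Q$ at all times, and that for every $t$,
$$\mathbb E(1-z_Q(t)^2)^{-2}\le2,\qquad \mathbb E\int_0^tv_Q^2\le400\,\gamma_Qt.\tag{12}$$

*Symmetry.* The drift is smooth inside the band, so solutions are strong and pathwise unique there. Replacing $B_Q$ by $-B_Q$ changes the signs of $\xi_Q$ and $v_Q$. It leaves unchanged the variables of every node not contained in $Q$. Of two distinct nodes, one does not contain the other. Hence
$$\mathbb E\int_0^tv_Qv_{Q'}=0\qquad(Q\ne Q')\tag{13}$$
once both processes are known to be square integrable.

*The control at one node.* Assume the claims for the strict ancestors of $Q$, and the claims about $z_Q$. Drop the subscript $Q$, and put $R=1-z^2$ and $\zeta=\xi/w$.

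Write $dz=dN-\mu\,dt$, where $N$ is a martingale independent of $B_Q$ with $d\langle N\rangle=\vartheta\,dt$. The ordering of the rates, the definition of $\beta_Q$, and (12)–(13) for the ancestors give
$$\vartheta\le\frac\gamma{64},\qquad \mathbb E\int_0^t\mu^2\le\frac{400}{64}\gamma^2t .$$
By Itô's formula,
$$d\zeta=\frac{dB_Q-v\,dt}{w}+\frac{2z\zeta}{R}(dN-\mu\,dt)+\frac{(1+3z^2)\zeta}{R^2}\,\vartheta\,dt .$$
Since $\gamma/R^2=1/w^2$, the quadratic variation rate of $\zeta$ is at most $2/w^2$. The coefficient of $dt$ in the last term is at most $1/w^2$ in absolute value.

Let $U(\zeta)=-\ln(1-\zeta^2)$ and $g=U'(\zeta)/w$. Then $v=5g$ and $U''\le3+2(U')^2$. The drift of $U(\zeta)$ is therefore at most
$$-5g^2+\frac{2|g||\mu|}{\sqrt\gamma}+\frac{|g|}{w}+\frac3{w^2}+2g^2\ \le\ -g^2+\frac{\mu^2}{\gamma}+\frac{4\gamma}{R^2}.$$
We have $U\ge0$ and $U(0)=0$, and $U$ is infinite at $\pm1$. Localization shows that $\zeta$ never reaches $\pm1$ and that
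$$\mathbb E\int_0^tv^2\le25\Big(\frac{400}{64}+8\Big)\gamma t\le400\,\gamma t .$$

*Passing to a child $A$ of $Q$.* Put $\alpha=\beta_Q/\beta_A$ and $s=h_Q(A)/(\beta_A\sqrt\gamma)$, so that $\alpha^2+s^2=1$. Then
$$z_A=y+\Delta,\qquad y=\alpha z,\qquad \Delta=sR\zeta/8 .$$
Since $R\le1-y^2$, we can write $1-z_A^2=(1-y^2)(1-q_1-q_2)$, where
$$q_1=\frac{2y\Delta}{1-y^2},\quad |q_1|\le\frac{|s|}4,\qquad q_2=\frac{\Delta^2}{1-y^2}\in\Big[0,\frac{s^2}{64}\Big].$$
In particular, $|z_A|<1$.

By symmetry, $q_1$ has mean zero given the strict ancestors of $Q$. For $|q|\le17/64$ we have $(1-q)^{-2}\le1+2q+5q^2$. So the conditional mean of $(1-q_1-q_2)^{-2}$ is at most $1+s^2/2$. Convexity gives $(1-y^2)^{-2}\le s^2+\alpha^2R^{-2}$. Therefore
$$\mathbb E(1-z_A^2)^{-2}\le(1+\alpha^2)(1+s^2/2)\le2 .$$
This closes the induction.

At a leaf, $|z_{\{i\}}|<1$ is the asserted margin. The loss bound follows from $p=u^\top L^+u$, (12) and (13). ∎

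## Appendix D: Proof of Lemma 2

We use the matrix-forest theorem [10]. Fix $q>0$. Choose a rooted spanning forest with probability proportional to $q^{\#\text{trees}}\prod_er_e^{-1}$, the product being over its edges. Then the tree containing $i$ is rooted at $k$ with probability $K_{ik}$, where $K=q(qI+L)^{-1}$.

Let $y_i$ be the $i$th column of $(L^+)^{1/2}$, and put $G(q)=\sum_{j\ge2}(q+\lambda_j)^{-1}$. The expected number of roots is $\operatorname{tr}K=1+qG(q)$. As $K$ is symmetric and stochastic,
$$\mathbb E\sum_i|y_i-y_{\mathrm{root}(i)}|^2=2\operatorname{tr}\big(L^+(I-K)\big)=2G(q).$$
Hence there is a nonempty set $S$ of microgrids with
$$\frac{|S|-1}{q}+D(S)\le3G(q),\qquad D(S):=\sum_i\min_{k\in S}|y_i-y_k|^2.\tag{14}$$

For each integer $l$, put $g_l=4^{-l}$ and let $S_l$ satisfy (14) with $q=g_l^2$. For very negative $l$, (14) forces $S_l$ to contain every microgrid. For large $l$ it forces $|S_l|=1$.

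Start at a very negative index with the partition into singletons. At step $l$, assign each current class to the point of $\{y_k:k\in S_l\}$ nearest to its centroid. Merge the classes assigned to the same point, using any sequence of binary merges. Give the new nodes the rate $g_l$. This produces a hierarchy with ordered rates, and step $l$ creates at most $|S_{l-1}|-1$ nodes.

Let $V_l$ be the sum of the squared distances from the $y_i$ to their class centroids after step $l$. The vectors $h_Q$ created so far span the vectors with sum zero on each class. So $V_l$ equals the sum of $h_Q^\top L^+h_Q$ over those nodes.

For $i$ in a class with centroid $\hat y$, the squared distance from $\hat y$ to its assigned point is at most $2|\hat y-y_i|^2+2\min_{k\in S_l}|y_i-y_k|^2$. Consequently,
$$V_l\le3V_{l-1}+2D(S_l),\qquad\text{so}\qquad\sum_lg_lV_l\le8\sum_lg_lD(S_l),$$
where the sums run over the finitely many steps used. Also $\sum_Q\gamma_Q^{-1}\le4\sum_l(|S_l|-1)/g_l$.

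By (14), the quantity in the lemma is at most
$$24\sum_{l\in\mathbb Z}g_lG(g_l^2)\le24\sum_{j\ge2}\sum_{l\in\mathbb Z}\min\Big(\frac{g_l}{\lambda_j},\frac1{g_l}\Big)\le64\sum_{j\ge2}\lambda_j^{-1/2}.\qquad∎$$

## Appendix E: Proof of Theorem 3

(a) Put $b=600\,\delta^{-1/3}C_0$. Multiply the rates from Lemma 2 by $4096\,\sigma^2\kappa/b^2$ and apply Lemma 1.

Since $\sum_i\beta_{\{i\}}^2=\sum_Q\gamma_Q^{-1}$, the margins $b_i=8\sigma\beta_{\{i\}}$ have root mean square at most $b$. The loss satisfies
$$\frac{\mathbb E\,\mathcal E(T)}{n}\le\frac{400\cdot64\cdot4096\,\sigma^4\kappa^2T}{b^2}\le\frac{\delta b}{2}.$$
Thus $\mathcal E(T)/n\le b$, except with probability $\delta/2$.

Put $a=\sigma\sqrt{2T\ln(4/\delta)/n}$. The Brownian maximal inequality gives $\sup_{t\le T}|\sigma\bar W(t)|\le a$, except with probability $\delta/2$.

The average change in charge is $\sigma\bar W-\mathcal E/n$. So the capacities $2b_i+2a+b$, with initial charges $b_i+a+b$, satisfy (3). Their root mean square is at most $2a+3b$.

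On a vertex-transitive network, simulate the relabelled policy for every automorphism, all driven by the same $W$, and apply the average of their flows. Each margin becomes at most the average of the $b_i$, which is at most $b$. The expected loss does not increase, by convexity. Equal capacities $2a+3b$ therefore suffice.

(b) Let $C$ be the root mean square of any feasible capacities. The term $j=1$ in (4) gives $C\ge\sigma\sqrt{T/(10n)}$.

The horizon condition is equivalent to $\lambda_*T\ge C_0$. If $C\le C_0$, then $1+\lambda_jT/C\le2\lambda_jT/C$ for all $\lambda_j\ge\lambda_*$. Keeping only those terms in (4) gives
$$10C^2\ge\sigma^2T\cdot\frac\kappa2\sqrt{\frac{C}{2T}} .$$
Hence $C^3\ge C_0^3/800$, and so $C\ge C_0/10$. ∎
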